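\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\iso}{\mathrm{iso}}
\begin{document}
\title{Pooled Collateral in Stablecoin Governance with Closed Form Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask whether a stablecoin with several log-normal collateral types is safer from governance attacks when the types are pooled in one vault or kept in isolated vaults. We work in the Stackelberg model of Huo et al., with a slack participation constraint and one interest rate for all types. If correlations are nonnegative and collateral factors keep the debt due below the expected collateral value, pooling never lowers fee revenue or security. For types with a common volatility and collateral factor and arbitrary correlations, we give a closed form condition that is necessary and sufficient for this to hold for all holdings. Both results rest on a new quantile inequality. For log-normal variables with nonnegative correlations or with equal volatilities, quantiles are superadditive for all nonnegative weights exactly up to the level $\Phi(\min_{i\ne j}(1+\rho_{ij})\sigma_i/2)$.
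\end{abstract}

\section{Introduction}

The governors of a non-custodial stablecoin control the contracts that hold its collateral. What keeps them from taking it is the fee revenue that they would lose. Huo et al.~\cite{huo} computed this revenue in a game between governance (GOV) and a vault with one log-normal collateral asset. A system that accepts several assets faces a further choice. It can back each debt by one asset, or it can let a whole portfolio back one debt. The collateral exposed to an attack is the same in both designs, but the fee revenue that protects it differs. We study which design is more secure.

{\it Related work.}
The model of \cite{huo} builds on \cite{klages} and on Merton's valuation of debt \cite{merton}. The choice of a stablecoin's collateral portfolio is studied in \cite{hajek}. In corporate finance, joint financing is known to have costs as well as benefits \cite{leland,banal}. Our question turns out to be a version of the comparison between bundled and separate sales, which has been studied for Gaussian valuations \cite{schmalensee} and for independent symmetric log-concave ones \cite{fang}. Log-normal returns are skewed, and their sums have no closed form distribution, so those results do not apply.

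The mathematical issue is superadditivity of quantiles (Value-at-Risk). It is understood for symmetric stable risks \cite{ibragimov}. For integrable risks it holds at all levels only under comonotonicity \cite{chen}, so the question is where it stops. For log-normal sums, Gach and Hochgerner \cite{gach} obtain concavity in the weights far in the left tail, and the geometric mean bound gives superadditivity up to the median. We know of no earlier determination of the exact range. Our proof uses Ehrhard's inequality \cite{ehrhard} and Borell's idea of applying a maximum principle to $\Phi^{-1}$ of a heat flow \cite{borell03}. Ehrhard's inequality also underlies Fogarty's Gaussian comparison above the median \cite{fogarty}. That comparison needs covariance matrices in the Loewner order, which distinct matrices with the same diagonal never are.

{\it Isolated and pooled vaults.}
In the isolated design, each asset sits in its own vault, and a surplus in one vault cannot cover a shortfall in another. In the pooled design, a shortfall occurs only if the whole portfolio is worth less than the whole debt. For a fixed debt, pooling reduces the expected shortfall. This does not settle the comparison, because fees depend on issuance, and issuance is determined by the cost of the last coin. That cost depends on the \emph{probability} of a shortfall, which pooling can increase.

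{\it This paper.}
Section~\ref{sec:model} extends the model of \cite{huo} to $n$ assets with a common interest rate. In Section~\ref{sec:analysis} we show that GOV solves a monopoly pricing problem in which the collateral value plays the role of the buyer's valuation. Theorem~\ref{thm:quantile} then gives the exact range of superadditivity when correlations are nonnegative or volatilities are equal. Theorem~\ref{thm:rate} compares the designs at a given rate under nonnegative correlations. Theorem~\ref{thm:equil} characterizes when pooling raises equilibrium revenue for all holdings, for types that share a volatility and a collateral factor. The volatility and leverage bounds assumed in \cite{huo} reappear there, as the exact thresholds for the worst correlation structure. Section~\ref{sec:attack} draws the consequences for governance attacks.

\section{Model}\label{sec:model}

There are $n\ge2$ collateral types. Their gross returns are
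\[
X_i=\exp\big(\sigma_iZ_i-\sigma_i^2/2\big),\qquad \sigma_i>0,
\]
where $Z$ is a centered Gaussian vector with unit variances and positive definite correlation matrix $(\rho_{ij})$.\footnote{The log-return in \cite{huo} is described as centered, but the shortfall formula and best response there are those of a return with mean one. We follow the formulas. Another drift is absorbed by rescaling $N_i$ and $\beta_i$ with $\beta_iN_i$ fixed.}
Table~\ref{tab:model} collects the notation. \emph{Holdings} are any nonzero vector $N\in[0,\infty)^n$. We put
\[
|N|=\sum_iN_i,\qquad S=\sum_iN_iX_i,\qquad c_i=\min_j\rho_{ij},\qquad c=\min_ic_i .
\]

\begin{table}\centering
\caption{Model components}\label{tab:model}
\begin{tabular}{|l|l|}
\hline
Variable & Definition\\
\hline
$N_i$ & Dollar value of the collateral of type $i$\\
$\beta_i>0$ & Collateral factor of type $i$\\
$F$ & Stablecoins issued\\
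$\delta$ & Interest rate, common to all types\\
$b>0$ & Return rate earned on the proceeds of issuance\\
$u$ & Utility of the vault owner outside the system\\
$B$ & Stablecoin price\\
\hline
\end{tabular}
\end{table}

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $H=\phi/\bar\Phi$. The hazard rate $H$ is a bijection from $\mathbb R$ to $(0,\infty)$ with $0<H'<1$. For a nonzero nonnegative combination $Y$ of the $X_i$, define $Q_Y$ by
\[
\Pr\big(Y\le Q_Y(z)\big)=\Phi(z).
\]
It is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$. For a single asset it is $Q_i(z)=\exp(\sigma_iz-\sigma_i^2/2)$.

\paragraph{Expected collateral shortfall.}
A vault is described by its terminal collateral value $Y$ and its debt ceiling $\bar F$. If it issues $F$ coins, it owes $Fe^\delta$, and its expected shortfall is $P=\E(Fe^\delta-Y)_+$. As in \cite{huo}, the coin is priced at $B=1-P/F$. The \emph{isolated} design has the $n$ vaults $(N_iX_i,\beta_iN_i)$, and there $P$ and $F$ denote totals. The \emph{pooled} design has the single vault $(S,\sum_i\beta_iN_i)$.

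\paragraph{Vaults' Perspective.}
Given $\delta$, the owner solves, for each vault,
\begin{equation}\label{eq:vault}
\max_{0\le F\le\bar F}\ V=\E Y+F(e^b-e^\delta)-(e^b-1)\,\E(Fe^\delta-Y)_+ .
\end{equation}
The owner participates if the total payoff is at least $u$. We assume throughout that the outside option is no better than holding the collateral.

\begin{assumption}\label{ass:u}
$u\le|N|$.
\end{assumption}
Issuing nothing already yields $|N|$, so the participation constraint plays no further role.

\paragraph{GOV's Perspective.}
GOV moves first and chooses $\delta$ to maximize $G=F(e^\delta-1)$, where $F$ is total issuance. We write $G_*^{\iso}$ and $G_*^{\pool}$ for the maxima in the two designs.

\section{Stackelberg Equilibrium Analysis}\label{sec:analysis}

It is convenient to index interest rates by $z\in\mathbb R$ through
\begin{equation}\label{eq:rate}
e^{\delta(z)}=\frac{e^b}{1+(e^b-1)\Phi(z)} ,
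\end{equation}
which is a decreasing bijection from $\mathbb R$ to $(0,b)$. Sensitivities are computed in Appendix~\ref{app:deriv}, and the proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[Vault choice]\label{prop:vault}
Rates outside $(0,b)$ earn no positive revenue. At the rate $\delta(z)$, the vault $(Y,\bar F)$ has a unique optimal issuance. Its debt due $K=Fe^{\delta(z)}$ and its fee satisfy
\begin{equation}\label{eq:rev}
K=\min\big(\bar Fe^{\delta(z)},Q_Y(z)\big),\qquad G=(1-e^{-b})\,\bar\Phi(z)\,K .
\end{equation}
GOV has an optimal rate in both designs.
\end{proposition}

When the ceiling is slack, $\Phi(z)$ is the shortfall probability and
\[
G=(1-e^{-b})\,K\Pr(Y>K).
\]
Up to a constant, this is the revenue from posting the price $K$ to a buyer with valuation $Y$ \cite{myerson}. Isolation corresponds to selling the assets separately, and pooling to selling them as a bundle.

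\subsection{Quantiles of Pooled Collateral}

By \eqref{eq:rev}, we need to compare $Q_S(z)$ with $\sum_iN_iQ_i(z)$. Define
\begin{equation}\label{eq:M}
M_i(a)=\exp\big(a\sigma_iz-a^2\sigma_i^2/2\big),\qquad z^*=\min_i\frac{(1+c_i)\sigma_i}{2}.
\end{equation}
We suppress the dependence of $M_i$ on $z$. Note that $M_i(1)=Q_i(z)$ and $M_i(\rho_{ij})=\E[X_i\mid Z_j=z]$.

\begin{theorem}[Quantile inequality]\label{thm:quantile}
\begin{enumerate}
\item[(i)] If all $\rho_{ij}\ge0$, then for all holdings and all $z\in\mathbb R$,
\[
Q_S(z)\ \ge\ \sum_iN_i\min\big(M_i(1),M_i(c_i)\big).
\]
\item[(ii)] Suppose that all $\rho_{ij}\ge0$, or that all $\sigma_i$ are equal. Then
\[
Q_S(z)\ge\sum_iN_iQ_i(z)\ \text{ for all holdings}\quad\Longleftrightarrow\quad z\le z^* .
\]
\end{enumerate}
\end{theorem}

The threshold is the one obtained by adding a small position in one asset to a large position in another. The content of (ii) is that no portfolio, of any number of assets, fails earlier than these pairs do. Part (i) also has the following consequence.

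\begin{corollary}\label{cor:mean}
If all $\rho_{ij}\ge0$, then $\frac12\le\Pr(S\le\E S)\le\Phi(\max_i\sigma_i/2)$.
\end{corollary}

The lower bound is Kwapie\'n's theorem that the median of a convex function of a Gaussian vector is at most its mean \cite{kwapien}. The upper bound is the new part. It is attained by holding only the most volatile asset.

\subsection{Pooling at a Given Interest Rate}

At the rate $\delta(z)$, the isolated vault of type $i$ owes
\[
k_i=\min\big(\beta_ie^{\delta(z)},Q_i(z)\big)
\]
per dollar of collateral. The comparison of the designs can be read from these leverage ratios.

\begin{theorem}\label{thm:rate}
Suppose that all $\rho_{ij}\ge0$, and fix a rate $\delta(z)$. If
\begin{equation}\label{eq:lev}
k_i\le\exp(c_i\sigma_i^2/2)\qquad\text{for all } i,
\end{equation}
then for all holdings, issuance, fee revenue and the owner's payoff are at least as large under pooling as under isolation. If $Q_i(z)\le\beta_ie^{\delta(z)}$ for all $i$, then \eqref{eq:lev} is also necessary for this conclusion.

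In particular, if $\beta_i\le e^{-b}$ for all $i$, then $G_*^{\pool}\ge G_*^{\iso}$.
\end{theorem}

The right side of \eqref{eq:lev} is at least one. Under nonnegative correlations it is therefore enough that each isolated vault be overcollateralized, in the sense that its debt due is at most its expected collateral value. No bound on the volatilities or on the number of assets is needed.

\subsection{Pooling at the Equilibrium Interest Rate}

We now allow correlations of either sign, and take the types to be alike otherwise.

\begin{assumption}\label{ass:alike}
$\sigma_i=\sigma$ and $\beta_i=\beta$ for all $i$.
\end{assumption}
Write $Q$ for the common function $Q_i$, and note that $z^*=(1+c)\sigma/2$. Define $z_\sigma$ and $z_\beta$ as the unique solutions of
\[
H(z_\sigma)=\sigma,\qquad Q(z_\beta)=\beta e^{\delta(z_\beta)} .
\]

\begin{proposition}[Governance choice under isolation]\label{prop:iso}
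Under Assumption~\ref{ass:alike}, the isolated design has a unique equilibrium. Its rate is $\delta(z_e)$, where $z_e=\min(z_\sigma,z_\beta)$, and each vault has shortfall probability $\Phi(z_e)$.
\end{proposition}

The equilibrium in \cite[Theorem 1]{huo} is the case $z_\sigma<z_\beta$. Since $z_e$ is optimal for each type separately, GOV would gain nothing here from type-specific rates.

\begin{theorem}\label{thm:equil}
Under Assumption~\ref{ass:alike}, $G_*^{\pool}\ge G_*^{\iso}$ holds for all holdings if and only if
\begin{equation}\label{eq:main}
\sigma\le H(z^*)\qquad\text{or}\qquad
\beta\le\big(1+(e^b-1)\Phi(z^*)\big)\exp\Big(-b+\frac{c\sigma^2}{2}\Big).
\end{equation}
When \eqref{eq:main} holds, every pooled equilibrium has a weakly higher interest rate, a weakly lower shortfall probability and a weakly higher coin price than the isolated equilibrium.
\end{theorem}

The correlation matrix enters only through its smallest entry. Since $H'<1$, the first inequality in \eqref{eq:main} has the form $\sigma\le\bar\sigma(c)$. Rounded values are
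\[
\bar\sigma(-0.5)=0.96,\qquad\bar\sigma(0)=1.22,\qquad\bar\sigma(0.5)=1.83 .
\]
If $c<0$, both inequalities fail for large $\sigma$, however small $\beta$ is. Thus the sign condition on correlations in Theorem~\ref{thm:rate} cannot be dropped. Letting $c$ approach $-1$ gives the following.

\begin{corollary}\label{cor:robust}
Under Assumption~\ref{ass:alike}, $G_*^{\pool}\ge G_*^{\iso}$ holds for all $n$, all correlation matrices and all holdings if and only if
\[
\sigma\le2\phi(0)\qquad\text{or}\qquad\beta\le\frac{e^b+1}{2}\exp\Big(-b-\frac{\sigma^2}{2}\Big).
\]
\end{corollary}

Apart from strictness, these are Assumptions 1 and 2 of \cite{huo}, where they serve to establish the equilibrium. Proposition~\ref{prop:iso} needs neither. What they characterize is when pooling is beneficial without any knowledge of the correlations.

Removing the ceilings gives a statement about bundling.

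\begin{corollary}\label{cor:bundle}
Consider a seller with zero costs and a buyer with additive valuations $N_iX_i$, where all $\sigma_i=\sigma$. The best bundle price earns at least as much as the best separate prices, for all $N$, if and only if $\sigma\le\bar\sigma(c)$.
\end{corollary}

For $c=0$, the condition says that the separate price $Q(z_\sigma)$ is at most the mean valuation. This is the sufficient condition of Fang and Norman \cite{fang} for symmetric log-concave valuations. Here it is exact, for valuations that are skewed and may be dependent.

\section{Governance Attack Vector}\label{sec:attack}

We use the attack of \cite{huo}. An adversary with a share $\zeta\in(0,1]$ of the governance tokens can take a share $\gamma\in(0,1]$ of the collateral. The attack has an outside cost $\alpha\ge0$ and forfeits future fees, which are discounted by a factor $r\in[0,1)$. A design with equilibrium revenue $G_*$ is \emph{secure} if
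\begin{equation}\label{eq:secure}
\alpha+\frac{\zeta\,G_*}{1-r}\ \ge\ \gamma\,|N| .
\end{equation}

\begin{corollary}\label{cor:secure}
\begin{enumerate}
\item[(i)] Suppose that all $\rho_{ij}\ge0$ and all $\beta_i\le e^{-b}$. Then the pooled design is secure whenever the isolated design is.
\item[(ii)] Under Assumption~\ref{ass:alike}, this implication holds for all holdings and all attack parameters if and only if \eqref{eq:main} holds.
\end{enumerate}
\end{corollary}

Past the threshold, there are holdings for which pooling reduces the expected shortfall on any given debt and yet turns a secure system into one that is worth attacking.

\section{Conclusion}

The choice between pooled and isolated vaults comes down to comparing the quantile of a log-normal sum with the sum of the quantiles. We determined the exact range of this comparison for nonnegative correlations and for equal volatilities. With nonnegative correlations, overcollateralization and a common rate, pooling never weakens incentive security. For types that share a volatility and a collateral factor, condition \eqref{eq:main} is exact, and when it holds the equilibrium coin price is also weakly higher under pooling.

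Two cases remain open. When volatilities differ and some correlations are negative, we prove superadditivity only for $z\le0$. When types differ, isolation also allows GOV to charge them different rates, and our comparison does not include the revenue from doing so.

\appendix

\section{Derivative Analysis}\label{app:deriv}

Write $Z_i=\langle\eta_i,\xi\rangle$, where $\xi$ is standard Gaussian in $\mathbb R^n$ and the $\eta_i$ are linearly independent unit vectors with $\langle\eta_i,\eta_j\rangle=\rho_{ij}$. We use two published inequalities for $\mu(A)=\Pr(\xi\in A)$.
\begin{itemize}
\item \emph{Ehrhard's inequality} \cite{ehrhard}. For nonempty closed convex sets $A,A'$ and $\theta\in(0,1)$,
\[
\Phi^{-1}\big(\mu(\theta A+(1-\theta)A')\big)\ge\theta\,\Phi^{-1}(\mu(A))+(1-\theta)\,\Phi^{-1}(\mu(A')).
\]
\item \emph{Gaussian isoperimetry} \cite{borell75,sudakov}. If $A$ is closed and $\mu(A)=\Phi(z)$, then the set of points within distance $s\ge0$ of $A$ has measure at least $\Phi(z+s)$.
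\end{itemize}

\subsection{Vault Objective Sensitivity}
Since $Y$ has a continuous distribution,
\begin{equation}\label{eq:dV}
\frac{\partial V}{\partial F}=e^b-e^\delta-(e^b-1)\,e^\delta\Pr(Y\le Fe^\delta).
\end{equation}

\subsection{Sensitivity of the Quantile to Its Level}
If all $\sigma_i=\sigma$, then moving $\xi$ by a distance $s$ multiplies $S$ by at most $e^{\sigma s}$. Isoperimetry for the set $\{S\le Q_S(z)\}$ therefore gives
\begin{equation}\label{eq:lip}
Q_S(z+s)\le e^{\sigma s}Q_S(z)\qquad(s\ge0),
\end{equation}
with equality for a single asset.

\subsection{Sensitivity of the Quantile to a Small Position}
From \eqref{eq:M},
\begin{equation}\label{eq:sign}
\log M_i(1)-\log M_i(a)=\sigma_i(1-a)\Big(z-\frac{(1+a)\sigma_i}{2}\Big).
\end{equation}
The next lemma is a locally uniform form of the quantile derivative formula of \cite{gls}.

\begin{lemma}\label{lem:small}
Let $i\ne j$, and let $I$ be a compact set of numbers $z>(1+\rho_{ij})\sigma_i/2$. For all sufficiently small $\varepsilon>0$,
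\[
Q_{X_j+\varepsilon X_i}(z)<Q_j(z)+\varepsilon Q_i(z)\qquad\text{for all } z\in I .
\]
\end{lemma}
\begin{proof}
Given $X_i$, the variable $X_j$ is log-normal. Its density $\psi(\cdot\mid X_i)$ is continuous on $\mathbb R$ and bounded by a constant times $e^{-\rho_{ij}\sigma_jZ_i}$. Abbreviating $Q_i(z)$ and $Q_j(z)$, we have
\begin{multline*}
\varepsilon^{-1}\big[\Pr(X_j+\varepsilon X_i\le Q_j+\varepsilon Q_i)-\Phi(z)\big]\\
=\E\Big[(Q_i-X_i)\int_0^1\psi\big(Q_j+s\varepsilon(Q_i-X_i)\,\big|\,X_i\big)\,ds\Big].
\end{multline*}
By dominated convergence, the right side is continuous in $(\varepsilon,z)\in[0,1]\times I$. At $\varepsilon=0$, Bayes' rule shows that it equals the density of $X_j$ at $Q_j$, multiplied by $M_i(1)-M_i(\rho_{ij})$. This is positive on $I$ by \eqref{eq:sign}. By compactness, the left side is positive on $I$ for all small $\varepsilon$. \qed
\end{proof}

\section{Proofs}\label{app:proofs}

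\noindent\textbf{Proposition \ref{prop:vault}}
\begin{proof}
The derivative \eqref{eq:dV} is strictly decreasing in $F$. If $\delta\ge b$, it is negative for $F>0$, so nothing is issued. If $\delta\le0$, revenue is nonpositive. At $\delta=\delta(z)$, the derivative vanishes exactly when $\Pr(Y\le Fe^\delta)=\Phi(z)$, which gives $K$. Equation \eqref{eq:rate} implies $1-e^{-\delta(z)}=(1-e^{-b})\bar\Phi(z)$, which gives $G$. Total revenue is positive and continuous in $z$, and tends to zero as $z\to\pm\infty$. It therefore attains its maximum. \qed
\end{proof}

\noindent\textbf{Theorem \ref{thm:quantile}}

\smallskip\noindent
Let $\mathcal S$ be the simplex of probability vectors in $\mathbb R^n$, and put $v_i=\sigma_i\eta_i$. For $p\in\mathcal S$, define
\[
v=\sum_ip_iv_i\ne0,\qquad\nu=\frac{v}{|v|},\qquad a_i=\langle\eta_i,\nu\rangle,\qquad T=\sum_ip_i\sigma_i^2(1-a_i^2).
\]
All of these depend on $p$. Note that $|v|=\sum_ip_i\sigma_ia_i\le\sum_ip_i\sigma_i$.

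The main step is the following lemma. It compares a level set of the heat flow with an explicit moving hypersurface, in the manner of the avoidance principle for mean curvature flow.

\begin{lemma}[Comparison]\label{lem:comp}
Let $z\ge0$ and $\lambda\in\mathbb R^n$ satisfy
\begin{equation}\label{eq:hyp}
\sum_ip_i\lambda_i\le z|v|+\frac T2\qquad\text{for all } p\in\mathcal S .
\end{equation}
Then $Q_S(z)\ge\sum_iN_i\exp(\lambda_i-\sigma_i^2/2)$ for all holdings.
\end{lemma}
\begin{proof}
For $t>0$ and $p\in\mathcal S$, let
\[
U(t,p)=\Pr\Big(\sum_ip_i\exp\big(\sqrt t\,\langle v_i,\xi\rangle-\lambda_it\big)\le1\Big).
\]
The sum has no atoms and has full support on $(0,\infty)$. So $U$ is continuous, with values in $(0,1)$. Taking $p_i$ proportional to $N_i\exp(\lambda_i-\sigma_i^2/2)$ shows that it suffices to prove $U(1,p)\le\Phi(z)$ for all $p$. Suppose instead that $U(1,p)>\Phi(y)$ for some $p$ and some $y>z$.

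\emph{Step 1: a maximum point.}
By Jensen's inequality, the event defining $U$ implies $\sqrt t\,\langle v,\xi\rangle\le t\sum_ip_i\lambda_i$. Hence
\[
\Phi^{-1}(U(t,p))\le C\sqrt t,\qquad C=\frac{\max_i|\lambda_i|}{\min_{p\in\mathcal S}|v|}<\infty .
\]
The continuous function
\[
J(t,p)=\big(\Phi^{-1}(U(t,p))\big)_+^2-y^2t
\]
is therefore at most $C^2t$, and it is positive somewhere on $\{1\}\times\mathcal S$. So it attains a positive maximum on $(0,1]\times\mathcal S$. From now on, $(t_0,p)$ denotes a maximum point. Some $p_i$ may be zero.

\emph{Step 2: the heat flow.}
Define
\begin{align*}
L(t,x)&=\sum_ip_i\exp\big(\langle v_i,x\rangle+\lambda_i(t-t_0)\big),&
A&=\{x:L(0,x)\le1\},\\
h(t,x)&=\Phi^{-1}\big(\Pr(x+\sqrt t\,\xi\in A)\big),&
W(t,x)&=h(t,x)^2-y^2t .
\end{align*}
For $t>0$, the function $\Phi(h)$ is a smooth solution of the heat equation with values in $(0,1)$, and so
\begin{equation}\label{eq:pde}
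2h_t=\Delta h-h|\nabla h|^2 .
\end{equation}
The set $A$ is convex. Ehrhard's inequality, applied to translates of $A/\sqrt t$, shows that $h(t,\cdot)$ is concave.

Given $(t,x)$, let $p'\in\mathcal S$ be the vector of the summands of $L(t,x)$, divided by their sum. Then
\[
\Phi(h(t,x))=\Pr\Big(L(t,x)\sum_ip_i'\exp\big(\sqrt t\,\langle v_i,\xi\rangle-\lambda_it\big)\le1\Big).
\]
This is at most $U(t,p')$ when $L(t,x)\ge1$, and it equals $U(t_0,p)$ at $(t_0,0)$. Since $J(t_0,p)>0$, we have $h>0$ near $(t_0,0)$. It follows that $(t_0,0)$ is a local maximum of $W$ on the set $\{t\le t_0,\ L\ge1\}$.

\emph{Step 3: optimality conditions.}
All quantities are now evaluated at $(t_0,0)$, where
\[
L=1,\qquad L_t=\sum_ip_i\lambda_i,\qquad\nabla L=v\ne0,\qquad\nabla^2L=\sum_ip_iv_iv_i^\top .
\]
The Lagrange condition gives a number $\kappa\ge0$ with
\begin{equation}\label{eq:first}
2h\nabla h=\nabla W=-\kappa\nabla L=-\kappa v .
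\end{equation}
By the implicit function theorem, there is a smooth path $x(t)$ with $x(t_0)=0$ and $L(t,x(t))=1$. The derivative of $W$ along it is nonnegative at $t_0$. Since $\langle\nabla L,\dot x\rangle=-L_t$, this reads
\begin{equation}\label{eq:time}
W_t+\kappa L_t\ge0 .
\end{equation}
For a unit vector $\tau\perp v$, take a smooth curve $x(s)$ in $\{L(t_0,\cdot)=1\}$ with $x(0)=0$ and $x'(0)=\tau$. The second derivative of $W$ along it is nonpositive. Since $\langle\nabla L,x''\rangle=-L_{\tau\tau}$, we get $W_{\tau\tau}+\kappa L_{\tau\tau}\le0$. By \eqref{eq:first}, $h_\tau=0$, so $W_{\tau\tau}=2hh_{\tau\tau}$.

Sum over an orthonormal basis of $v^\perp$. The terms $L_{\tau\tau}$ add up to $T$. In the remaining direction, concavity gives $h_{\nu\nu}\le0$. Therefore
\begin{equation}\label{eq:second}
h\Delta h\le-\frac{\kappa T}{2}.
\end{equation}

\emph{Step 4: contradiction.}
By \eqref{eq:pde}, \eqref{eq:first} and \eqref{eq:second},
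\[
W_t=h\Delta h-h^2|\nabla h|^2-y^2\le-\frac{\kappa T}{2}-\frac{\kappa^2|v|^2}{4}-y^2 .
\]
By \eqref{eq:hyp}, $\kappa L_t\le\kappa z|v|+\kappa T/2$. Adding the two bounds,
\[
W_t+\kappa L_t\le z^2-y^2-\Big(z-\frac{\kappa|v|}{2}\Big)^2<0 ,
\]
which contradicts \eqref{eq:time}. \qed
\end{proof}

To verify \eqref{eq:hyp} with negative correlations, we need a variance bound. It has the form of the Bhatia--Davis inequality \cite{bhatia}, although here the $a_i$ need not lie in $[c,1]$.

\begin{lemma}\label{lem:var}
Suppose that all $\sigma_i$ are equal. For $p\in\mathcal S$, let $m=\sum_ip_ia_i$. Then
\[
\sum_ip_i(1-a_i^2)\ge(1+c)(1-m).
\]
\end{lemma}
\begin{proof}
We have $\sum_jp_j\eta_j=m\nu$, so $0<m\le1$ and $\sum_jp_j\rho_{ij}=ma_i$. Put $d_i=a_i-m$ and $s=\sum_ip_id_i^2$. The left side of the claim is $1-m^2-s$, so the claim is equivalent to
\[
s\le(1-m)(m-c).
\]
If $s=0$, this holds because $m\ge m^2=\sum_{i,j}p_ip_j\rho_{ij}\ge c$.

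Let $s>0$, so that $m<1$. Using $\rho_{ij}\ge c$ and $\sum_ip_id_i=0$,
\begin{align*}
0&\le\frac12\sum_{i,j}p_ip_j(\rho_{ij}-c)(d_i-d_j)^2
=\sum_ip_id_i^2(ma_i-c)-\Big|\sum_ip_id_i\eta_i\Big|^2\\
&\le(m-c)s-m\sum_ip_id_i^2(1-a_i)-s^2 .
\end{align*}
The last step uses that the component of $\sum_ip_id_i\eta_i$ along $\nu$ is $s$. Cauchy--Schwarz with the nonnegative weights $p_i(1-a_i)$ gives
\[
s^2=\Big(\sum_ip_i(1-a_i)d_i\Big)^2\le(1-m)\sum_ip_id_i^2(1-a_i).
\]
Combining the two displays, $0\le(m-c)s-s^2/(1-m)$. Dividing by $s$ proves the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:quantile}]
First let $z\le0$, with arbitrary volatilities and correlations. Take $p_i$ proportional to $N_iQ_i(z)$. By Jensen's inequality,
\[
\frac{S}{\sum_iN_iQ_i(z)}=\sum_ip_ie^{\sigma_i(Z_i-z)}\ge\exp\Big(\langle v,\xi\rangle-z\sum_ip_i\sigma_i\Big).
\]
Hence $\Pr(S\le\sum_iN_iQ_i(z))\le\Phi(z\sum_ip_i\sigma_i/|v|)\le\Phi(z)$. This proves (i), and the inequality in (ii), for $z\le0$. For the rest of the sufficiency proof, let $z>0$.

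(i) For every $p\in\mathcal S$, since $c_i\ge0$,
\[
1\ge a_i=\frac{\sum_jp_j\sigma_j\rho_{ij}}{|v|}\ge c_i\,\frac{\sum_jp_j\sigma_j}{|v|}\ge c_i .
\]
The right side of \eqref{eq:hyp} equals $\sum_ip_i\ell_i(a_i)$, where
\[
\ell_i(a)=z\sigma_ia+\frac{\sigma_i^2}{2}(1-a^2)=\log M_i(a)+\frac{\sigma_i^2}{2}.
\]
Each $\ell_i$ is concave. So \eqref{eq:hyp} holds with $\lambda_i=\min(\ell_i(1),\ell_i(c_i))$, and Lemma~\ref{lem:comp} gives (i).

(ii) Let $z\le z^*$. If all correlations are nonnegative, then \eqref{eq:sign} gives $M_i(1)\le M_i(c_i)$, and (i) yields the inequality. If all volatilities equal $\sigma$, then $|v|=\sigma m$, and Lemma~\ref{lem:var} gives
\[
z|v|+\frac T2\ge\sigma zm+\sigma z^*(1-m)\ge\sigma z .
\]
So Lemma~\ref{lem:comp} applies with $\lambda_i=\sigma z$ and yields the inequality.

If $z>z^*$, there are $i\ne j$ with $z>(1+\rho_{ij})\sigma_i/2$. Lemma~\ref{lem:small} then provides holdings for which the inequality fails. \qed
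\end{proof}

\noindent\textbf{Corollary \ref{cor:mean}}
\begin{proof}
At $z=\max_i\sigma_i/2$, we have $M_i(a)\ge1$ for all $a\in[0,1]$. Theorem~\ref{thm:quantile}(i) gives $Q_S(z)\ge|N|=\E S$, which is the upper bound. The lower bound follows from \cite{kwapien}, because $S$ is a convex function of $\xi$. \qed
\end{proof}

\noindent\textbf{Theorem \ref{thm:rate}}
\begin{proof}
Assume \eqref{eq:lev}. We always have $k_i\le M_i(1)$. If $M_i(c_i)<M_i(1)$, then $z>(1+c_i)\sigma_i/2$ by \eqref{eq:sign}. Since $c_i\ge0$, in that case
\[
M_i(c_i)\ge\exp(c_i\sigma_i^2/2)\ge k_i .
\]
Theorem~\ref{thm:quantile}(i) now gives $Q_S(z)\ge\sum_iN_ik_i$. Also $e^{\delta(z)}\sum_i\beta_iN_i\ge\sum_iN_ik_i$. By \eqref{eq:rev}, pooled issuance and revenue are at least their isolated values.

The owner of the pooled vault may issue the isolated total. Because $(\sum_ix_i)_+\le\sum_i(x_i)_+$, this yields at least the isolated payoff in \eqref{eq:vault}.

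If $Q_i(z)\le\beta_ie^{\delta(z)}$ for all $i$, then $k_i=Q_i(z)$, and \eqref{eq:lev} is equivalent to $z\le z^*$. When it fails, Theorem~\ref{thm:quantile}(ii) gives holdings with $Q_S(z)<\sum_iN_ik_i$. For these, pooled issuance is strictly smaller.

Finally, if all $\beta_i\le e^{-b}$, then $k_i<1$ at every rate in $(0,b)$. So \eqref{eq:lev} holds at a rate that is optimal under isolation, and $G_*^{\pool}\ge G_*^{\iso}$. \qed
\end{proof}

\noindent\textbf{Proposition \ref{prop:iso}}
\begin{proof}
Isolated revenue is $(1-e^{-b})|N|\,g(z)$, where
\[
g(z)=\bar\Phi(z)\min\big(\beta e^{\delta(z)},Q(z)\big).
\]
For $z\ge z_\beta$, both factors are strictly decreasing. For $z<z_\beta$, the logarithmic derivative of $g$ is $\sigma-H(z)$, which has the sign of $z_\sigma-z$. So $z_e$ is the unique maximizer. Since $z_e\le z_\beta$, the debt due per dollar is $Q(z_e)$, and the shortfall probability is $\Phi(z_e)$. \qed
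\end{proof}

\noindent\textbf{Theorem \ref{thm:equil}}
\begin{proof}
The first inequality in \eqref{eq:main} says that $z_\sigma\le z^*$. Since $Q(z^*)=e^{c\sigma^2/2}$, the second says that $\beta e^{\delta(z^*)}\le Q(z^*)$, that is, $z_\beta\le z^*$. So \eqref{eq:main} is equivalent to $z_e\le z^*$.

\emph{Sufficiency.}
If $z_e\le z^*$, then $Q_S(z_e)\ge|N|Q(z_e)$ by Theorem~\ref{thm:quantile}(ii). The rate $\delta(z_e)$ therefore earns at least $G_*^{\iso}$ under pooling.

\emph{Necessity.}
Let $z_e>z^*$, and choose $i\ne j$ with $\rho_{ij}=c$. Take $N_j=1$, $N_i=\varepsilon\in(0,1]$, and all other holdings zero. Pooled revenue is $(1-e^{-b})|N|\,g_\varepsilon(z)$, where
\[
g_\varepsilon(z)=\bar\Phi(z)\min\Big(\beta e^{\delta(z)},\ \frac{Q_{X_j+\varepsilon X_i}(z)}{1+\varepsilon}\Big).
\]
As $\varepsilon\downarrow0$, the quantiles $Q_{X_j+\varepsilon X_i}$ decrease to $Q$, and the convergence is uniform on compact sets by Dini's theorem. Both $g_\varepsilon$ and $g$ are bounded by $\min(\beta e^b\bar\Phi,\,Q_{X_j+X_i})$, which vanishes at $\pm\infty$. Hence $g_\varepsilon\to g$ uniformly on $\mathbb R$.

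Fix a compact interval $I\subset(z^*,\infty)$ with $z_e$ in its interior. The supremum of $g$ outside $I$ is less than $g(z_e)$. So $g_\varepsilon<g(z_e)$ outside $I$ when $\varepsilon$ is small. On $I$, Lemma~\ref{lem:small} gives $Q_{X_j+\varepsilon X_i}<(1+\varepsilon)Q$ for small $\varepsilon$. For $z\in I\setminus\{z_e\}$, this implies $g_\varepsilon(z)\le g(z)<g(z_e)$. At $z_e$, it implies $g_\varepsilon(z_e)<\bar\Phi(z_e)Q(z_e)=g(z_e)$. Since $g_\varepsilon$ attains its maximum, $G_*^{\pool}<G_*^{\iso}$.

\emph{Rate and shortfall probability.}
Let $z_e\le z^*$, and let $\delta(z_p)$ be any optimal rate under pooling. Wherever $Q_S(z)>\beta|N|e^{\delta(z)}$, revenue is locally $\beta|N|(e^\delta-1)$, which is strictly increasing in $\delta$. So $z_p$ is not such a point. The debt due is thus $Q_S(z_p)$, and the shortfall probability is $\Phi(z_p)$. It remains to show that $z_p\le z_e$.

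For $z>z_\sigma$, inequality \eqref{eq:lip} and the monotonicity of $\delta(z)$ show that the debt due is at most $e^{\sigma(z-z_\sigma)}$ times its value at $z_\sigma$. The function $\bar\Phi(z)e^{\sigma z}$ is strictly decreasing on $[z_\sigma,\infty)$. Hence $z_p\le z_\sigma$.

If $z_e=z_\beta$, then $z_\beta\le z^*$, and Theorem~\ref{thm:quantile}(ii) gives $Q_S(z_\beta)\ge\beta|N|e^{\delta(z_\beta)}$. So $Q_S(z)>\beta|N|e^{\delta(z)}$ for all $z>z_\beta$, and $z_p\le z_\beta$. In both cases $z_p\le z_e$.

\emph{Coin price.}
When the debt due is $K=Q_S(z)$, inequality \eqref{eq:lip} gives
\begin{align*}
1-B&=e^{\delta(z)}\,\E(1-S/K)_+
=e^{\delta(z)}\int_0^\infty\sigma e^{-\sigma s}\Pr(S\le e^{-\sigma s}K)\,ds\\
&\le\int_0^\infty\sigma e^{-\sigma s}\,e^{\delta(z)}\Phi(z-s)\,ds=:D(z),
\end{align*}
with equality for a single asset. The function $e^{\delta(z)}\Phi(z)$ is increasing by \eqref{eq:rate}. The ratio $\Phi(z-s)/\Phi(z)$ is increasing in $z$ because $\Phi$ is log-concave. So $D$ is increasing, and
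\[
1-B^{\pool}\le D(z_p)\le D(z_e)=1-B^{\iso},
\]
as required. \qed
\end{proof}

\noindent\textbf{Corollary \ref{cor:robust}}
\begin{proof}
As the correlation matrix varies, $c$ takes all values in $(-1,1)$. The inequality $z_e\le(1+c)\sigma/2$ holds for all of them if and only if $z_e\le0$. This means $\sigma\le H(0)=2\phi(0)$ or $\beta e^{\delta(0)}\le Q(0)$, which are the stated conditions. \qed
\end{proof}

\noindent\textbf{Corollary \ref{cor:bundle}}
\begin{proof}
The two revenues are $\max_z\bar\Phi(z)Q_S(z)$ and $|N|\max_z\bar\Phi(z)Q(z)$. By \eqref{eq:lip}, both maxima are attained on $z\le z_\sigma$, and this remains true when ceilings are imposed. Fix any $b>0$ and take $\beta=1/\bar\Phi(z_\sigma)$. By Markov's inequality, $Q_S(z)\le\beta|N|$ and $Q(z)\le\beta$ for $z\le z_\sigma$, so no ceiling binds there. The two revenues therefore equal $G_*^{\pool}$ and $G_*^{\iso}$ divided by $1-e^{-b}$, and $z_e=z_\sigma$. Theorem~\ref{thm:equil} gives the criterion $z_\sigma\le z^*$, which is $\sigma\le\bar\sigma(c)$. \qed
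\end{proof}

\noindent\textbf{Corollary \ref{cor:secure}}
\begin{proof}
The design enters \eqref{eq:secure} only through $G_*$. So Theorems~\ref{thm:rate} and~\ref{thm:equil} give (i) and the sufficiency in (ii). If \eqref{eq:main} fails, take holdings with $G_*^{\pool}<G_*^{\iso}$. Markov's inequality and \eqref{eq:rev} give $0<G_*^{\iso}<|N|$. With $\alpha=r=0$, $\zeta=1$ and $\gamma=G_*^{\iso}/|N|$, the isolated design satisfies \eqref{eq:secure} and the pooled design does not. \qed
\end{proof}

\end{document}
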